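# ONE DISAGREEMENT IS ENOUGH: SAME-SEED DIVERGENCE OF LINEAR NOISE RANKING AND EXACT CANDIDATE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear noise ranking (LNR) replaces the exact scoring of $K$ candidate noises by inner products with one reward gradient. Given the same state and the same candidates, the two rules almost always agree when steps are small. We ask whether they return the same sample when run on the same seed. For smooth rewards with nondegenerate curvature, and $T=O(d)$ steps in dimension $d$, they do not. Their one-step disagreement probability is of order $T^{-1/2}$, yet their outputs differ by a constant per coordinate. We determine this constant through a deterministic recursion built from the matched mean-shift sampler. The same recursion governs every vanishing perturbation of LNR, which affects the limit only through the time of the first disagreement. Consequently, the angular precision needed to reproduce a sample has a sharp threshold at $1/T$. We also prove that every selection rule with a fixed positive mean displacement along the gradient is unstable. A solvable model shows that the condition $T=O(d)$ cannot be removed.

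## 1 INTRODUCTION

Exact candidate selection steers a diffusion model by scoring $K$ possible next states and keeping the best (Li et al., 2025). LNR ranks the same candidates by a linear functional (Anonymous, 2026). Its analysis compares the two rules at one state, on one pool, and finds a loss that is cubic in the noise scale. In a complete run, however, the rules share a state only until their first disagreement. We ask what happens afterwards, if they continue to receive the same pools.

A single disagreement gives the two runs essentially independent noise vectors for one step. After $N$ disagreements, their gradients make an angle of order $\sqrt{N/T}$. The probability that two rankings have different winners is proportional to that angle. This suggests the growth law $N'\asymp\sqrt{N/T}$, which carries $N=1$ to $N\asymp T$ within $T$ steps.

We first prove that such growth occurs for a broad class of selection rules. We then identify the limiting distance for rules close to LNR, including exact scoring, with a general nonlinear drift and reward. Finally, we solve a Gaussian example and derive the precision threshold. The results concern the joint law of two runs. They do not say that either run earns a lower reward.

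## 2 Related work

**Noise selection.** Anonymous (2026) derives the law of the noise selected by LNR and its one-step regret in fixed dimension, and leaves trajectories open. We use that paper's splitting of the selected noise and its calculation of near ties. Cao et al. (2026) use a one-step expansion to allocate candidates across steps. Zhu et al. (2026) bound the error in the output law of a value-weighted selection sampler with Metropolis correction. Linear selection from shared Gaussian codebooks appears in DDCM (Ohayon et al., 2025), and Vukojevic et al. (2026) prove stability of categorical choices under shared Gumbel noise in a one-step generator. To our knowledge, the distance between two complete selection runs on one seed has not been determined.

**Chaos from discrete decisions.** The closest mechanism comes from random binary networks. Following the two-replica method of Derrida and Pomeau (1986), van Vreeswijk and Sompolinsky (1998) and Keup et al. (2021) derive a square-root growth law by mean-field calculations. Keup et al. also find that a continuous network with matched statistics is stable, which parallels our comparison with mean shift. Jonasson et al. (2023) prove noise sensitivity for deep sign networks with random weights. Our drift and reward are deterministic and have no product structure. We prove both the escape from a single disagreement and convergence to a specified limit.

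**Tools.** The Hermite expansion of the probability that two correlated Gaussian vectors have the same argmax is due to Frieze and Jerrum (1997). Our final comparison argument adapts the method of concave positive operators (Krasnosel'skii, 1964).

## 3 Method

### 3.1 Preliminary: selection rules

Fix $K\ge2$, put $h=1/T$, and number the steps $n=0,\dots,T-1$ in generation order. A *seed* consists of $X_0\sim\mathcal N(0,I_d)$, pools $\epsilon_n^{(1)},\dots,\epsilon_n^{(K)}\sim\mathcal N(0,I_d)$, and an optional auxiliary variable for each step, all independent. A *selection rule* chooses an index $k_n$ as a measurable function of the current state, pool and auxiliary variable. Its run is

$$X_{n+1}=\mu_n(X_n)+\sigma_n\epsilon_n^{(k_n)}.\tag{1}$$

Given a score $F_n$, write

$$g_n(x)=\nabla F_n(\mu_n(x)),\quad a_n=|g_n|,\quad w_n=g_n/a_n,\quad H_n(x)=\nabla^2F_n(\mu_n(x)).$$

The direction of a zero vector is an arbitrary fixed unit vector. *LNR* maximizes $\langle w_n(x),\epsilon_n^{(k)}\rangle$ over $k$. *Exact scoring* maximizes $F_n(\mu_n(x)+\sigma_n\epsilon_n^{(k)})$. Let $c_K$ be the expected maximum of $K$ independent standard normals.

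Throughout, $X$ and $Y$ are runs of two rules on the same seed. We set $J_n=1$ if their indices differ at step $n$, and $J_n=0$ otherwise. The first step with $J_n=1$ is $\tau$, with $\tau=T$ if there is none.

### 3.2 Preliminary: the high-dimensional regime

We consider a sequence of models with $T\to\infty$ and a fixed constant $L\ge1$.

**Assumption 1.** We have $T\le Ld$ and $h/L\le\sigma_n^2\le Lh$. The map $\mu_n-\mathrm{id}$ is $Lh$-Lipschitz. The score is $C^2$, with

$$\|\nabla^2F_n(y)\|_{\rm op}\le L,\qquad \|\nabla^2F_n(y)-\nabla^2F_n(y')\|_F\le L|y-y'|.$$

Call $x$ *regular at step $n$* if $\sqrt d/L\le a_n(x)\le L\sqrt d$ and $\|H_n(x)\|_F\ge\sqrt d/L$.

**Assumption 2.** With probability tending to one, $X_n$ is regular at step $n$ for all $n<T$.

Both rules are unchanged when $F_n$ is multiplied by a positive number, so the scale $\sqrt d$ is a normalization. For the score $F_n/\sqrt d$, the regret coefficient of Anonymous (2026) is bounded at regular states. The smoothness conditions hold for $\sum_i f_i(\langle v_i,y\rangle)$ when the $f_i$ have uniformly bounded second and third derivatives and the matrix with rows $v_i$ has bounded operator norm. Some curvature is necessary, since for a linear score a disagreement has no effect on later rankings.

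### 3.3 The resampling recursion

The matched mean-shift sampler starts from $Z_0=X_0$ and follows

$$Z_{n+1}=\mu_n(Z_n)+\sigma_n\big(c_K\bar w_n(Z_n)+\xi_n\big),\qquad \bar w_n=\frac{g_n}{\max\{a_n,\sqrt d/(2L)\}},\tag{2}$$

with independent $\xi_n\sim\mathcal N(0,I_d)$. The truncation is inactive at regular states.

For $r\in[0,1]^T$, let $Z^r$ follow (2) from the same $Z_0$, with each $\xi_j$ independently replaced by a fresh copy with probability $r_j$. Define the deterministic functions

$$\Gamma_n(r)=\frac{\mathbb E|g_n(Z_n)-g_n(Z_n^r)|^2}{2\,\mathbb E|g_n(Z_n)|^2},\qquad D(r)=\frac{\mathbb E|Z_T-Z_T^r|^2}{d}.\tag{3}$$

Let $Q(u)$ be the probability that $\arg\max_k z_k\ne\arg\max_k z_k'$, where $(z_k,z_k')$ are $K$ independent standard normal pairs with correlation $1-u$. For $0\le s\le T$, define $q^s\in[0,1]^T$ by

$$q_n^s=0\ \ (n<s),\qquad q_s^s=1,\qquad q_n^s=Q\big(\Gamma_n(q^s)\big)\ \ (n>s),\tag{4}$$

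with $q^T=0$. The recursion is explicit, because $\Gamma_n(r)$ depends only on $r_0,\dots,r_{n-1}$.

## 4 Analysis of Two Runs on One Seed

### 4.1 The price of one disagreement

The *mean displacement* of a rule at $x$ is $m_n(x)=\mathbb E\,\epsilon_n^{(k_n)}$. We say that the rule *steers* if, uniformly over $n$ and regular $x$,

$$m_n(x)=\rho_n(x)\,w_n(x)+o(\sqrt h),\qquad \rho_n(x)\ge\rho>0,\tag{5}$$

for a fixed $\rho$. We also allow $w_n$ in (5) to be the gradient direction of the smoothed score $\tilde F_n(y)=\mathbb EF_n(y+\sigma_n\epsilon)$. LNR steers, with $m_n=c_Kw_n$. So does softmax selection on the linear scores at any fixed temperature, however its randomness is shared between runs.

**Theorem 4.1 (Every steering rule is unstable).** *Suppose that Assumptions 1 and 2 hold and that the rule of $X$ steers. There is $c=c(K,L,\rho)>0$ such that, for any rule generating $Y$,*

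$$\frac{|X_T-Y_T|^2}{d}\ \ge\ c\Big(1-\frac\tau T\Big)^3-o_P(1).$$

The proof is in Appendix A.3. The second rule is arbitrary, so it may be chosen to imitate the first as well as possible.

### 4.2 The limiting distance

Call a rule *nearly linear* if its probability of choosing a different index from LNR, at the same state and on the same pool, tends to zero uniformly over $n$ and states with $a_n\ge\sqrt d/(2L)$.

**Proposition 4.2 (Exact scoring).** *Under Assumption 1, exact scoring is nearly linear and steers. At regular states, its probability of disagreeing with LNR lies between $cT^{-1/2}$ and $CT^{-1/2}$.*

**Theorem 4.3 (The first disagreement determines the distance).** *Suppose that Assumptions 1 and 2 hold, both rules are nearly linear, and the rule of $X$ steers. Let $s=\tau$, or more generally let $s\in\{0,\dots,T\}$ be any random index with $s-\tau=o_P(T)$. Then*

$$\frac{|X_T-Y_T|^2}{d}=D(q^s)+o_P(1),\qquad \frac1T\sum_nJ_n=\frac1T\sum_nq_n^s+o_P(1).\tag{6}$$

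*Moreover, uniformly in $s$,*

$$c(1-s/T)^2-o(1)\le D(q^s)\le C(1-s/T)^2+o(1).\tag{7}$$

The proofs are in Appendices A.4 and A.5. Neither the form nor the size of the difference between the rules appears in (4).

**Corollary 4.4.** *Let $X$ be LNR and $Y$ exact scoring. Under Assumptions 1 and 2,*

$$|X_T-Y_T|^2/d=D(q^0)+o_P(1),\qquad \liminf D(q^0)>0.$$

*Proof.* Until $\tau$, the runs share a state. At each regular shared state they disagree with probability at least $cT^{-1/2}$. Hence $\tau=O_P(\sqrt T)$, and Theorem 4.3 applies with $s=0$. □

Thus an experiment that tests both rules along one trajectory records a vanishing fraction of disagreements, while two complete runs disagree at a positive fraction of steps.

### 4.3 Proof of concept: Gaussian data

Fix a horizon $\Theta>0$ and take

$$\sigma_n^2=\sigma^2=\Theta/T,\qquad \mu_n(x)=\sqrt{1-\sigma^2}\,x,\qquad F_n(y)=-|y|^2/2.$$

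The base sampler is the exact reverse chain for standard Gaussian data. Let $\Delta_*$ be the unique fixed point of $Q$ in $(0,1)$.

**Proposition 4.5.** *In this model, let $X$ be LNR and $Y$ exact scoring, and let $T\to\infty$.*

*(a) If $T=O(d)$, then $|X_T-Y_T|^2/d\ge c>0$ with probability tending to one.*

*(b) If $T/d\to0$, then $|X_T-Y_T|^2/(2d)$ converges in probability to the number $\Delta\in(0,\Delta_*)$ determined by*

$$\int_0^\Delta\frac{du}{Q(u)-u}=\Theta.$$

*(c) If $T/d\to\infty$, then $|X_T-Y_T|^2/d\to0$ in probability.*

The proof is in Appendix A.6. In case (c), both runs collapse onto the maximizer of the reward. In case (b), the root mean square distance per coordinate is asymptotic to $c_K\Theta/\sqrt\pi$ for small $\Theta$. For $K=2$ we have $Q(u)=\arccos(1-u)/\pi$, and as $\Theta\to\infty$ the correlation of the outputs tends to $1-\Delta_*\approx0.79$.

## 5 Applying the Analysis to Perturbed Directions

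Numerical error or a small change in the reward model perturbs the ranking direction.

**Corollary 5.1 (Precision threshold).** *Let $X$ be LNR under Assumptions 1 and 2. Let $Y$ rank along any measurable unit field that makes an angle $\theta$ with $w_n$ at every state. Suppose that $\theta\to0$ and $T\theta\to\lambda\in[0,\infty]$. Then*

$$\Pr(X_T=Y_T)\to e^{-c_K\lambda/\sqrt\pi}.$$

*The distance is given by (6), and $\tau/T$ converges in law to the minimum of $1$ and an exponential variable of rate $c_K\lambda/\sqrt\pi$.*

*Proof.* The time $\tau$ is a geometric variable, truncated at $T$, with parameter $Q(1-\cos\theta)\sim c_K\theta/\sqrt\pi$ by Lemma A.1. The second rule is nearly linear. If $\tau=T$, the outputs coincide. If $\tau\le(1-\delta)T$, then (6) and (7) separate them. The remaining event has limiting probability $O(\delta)$. □

**Mean shift.** Perturbing $\bar w_n$ by at most $\theta$ in (2) moves the output by at most $C\theta\sqrt T\le C'\theta\sqrt d$, by (8) below. For $1/T\ll\theta\ll1$, mean shift therefore reproduces its sample up to a vanishing error per coordinate, and LNR does not.

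**Direct sampling of the winner.** Anonymous (2026, Appendix C.5) also samples the linear winner directly from its law. One way to do so is to emit $\xi+(M-\langle w,\xi\rangle)w$, where $M$ is an independent maximum of $K$ normals. This differs from $c_Kw+\xi$ by a centered vector of bounded second moment. The stopping argument of Lemma A.5 then shows that two runs sharing $(\xi,M)$ end within $C\theta\sqrt T+O_P(1)$ of each other. Two implementations of the same Markov chain thus have opposite stability properties. Theorem 4.1 attributes the instability to choosing from a shared finite pool.

## 6 Conclusion

LNR and exact scoring become indistinguishable in a single decision, yet produce different samples from the same seed. Their distance is that of two mean-shift runs whose noises are resampled at the self-consistent rate (4). Our results are asymptotic, keep $K$ fixed, and concern single-winner selection. We have not tested the assumptions on trained networks. Growing pools and aggregated noises remain open.

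# Appendix

## A PROOFS

### A.1 Setting and notation

Positive constants $c,C$ do not depend on $T$ or $d$, and $T$ is large. "With high probability" (w.h.p.) means with probability tending to one. Error terms in statements indexed by $n$ are uniform in $n$. Let $\mathcal F_n$ contain all randomness used before step $n$, and put $p_n=\mathbb E[J_n\mid\mathcal F_n]$. For a unit vector $v$, let $\Pi_v=I-vv^\top$.

We use three standard results.

- **Gaussian concentration.** A $\lambda$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\Pr(|\varphi-\mathbb E\varphi|>t)\le2e^{-t^2/(2\lambda^2)}$.
- **Gaussian Poincaré inequality** (Pisier, 1986). For $p=2,4$, we have $\|\varphi-\mathbb E\varphi\|_p\le C\|\nabla\varphi\|_p$ in every dimension.
- **Knight's theorem** (Revuz and Yor, 1999, Section V.1). Continuous local martingales $M^i$ that start at zero and have zero cross-variations can be written, on an enlarged space, as $M^i=B^i(\langle M^i\rangle)$ with independent Brownian motions $B^i$.

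The field $\bar w_n$ is $C/\sqrt d$-Lipschitz, and $\sigma_n/\sqrt d\le Ch$. Hence both the base chain and (2) have the form $x_{n+1}=\nu_n(x_n)+\sigma_ne_n$, where $\nu_n-\mathrm{id}$ is $Ch$-Lipschitz. For two solutions of either recursion, Gronwall's inequality gives

$$\max_{j\le n}|x_j-x_j'|\le C\Big(|x_0-x_0'|+\max_{j\le n}\Big|\sum_{i<j}\sigma_i(e_i-e_i')\Big|\Big).\tag{8}$$

In particular, $x_n$ is a $C$-Lipschitz function of $(x_0,e_0,\dots,e_{n-1})$.

For any two random indices $k,k'$ into one pool,

$$\big|\mathbb E(\epsilon^{(k)}-\epsilon^{(k')})\big|\le C\Pr(k\ne k')^{3/4}.\tag{9}$$

Indeed, the component along a unit vector $v$ is at most $2\mathbb E[\mathbf 1_{k\ne k'}\max_i|\langle v,\epsilon^{(i)}\rangle|]$, and Hölder's inequality applies.

### A.2 Preparatory lemmas

**Lemma A.1 (Changing the winner).** *The function $Q$ is continuous on $[0,2]$. On $[0,1]$ it is increasing and strictly concave, with $Q(u)\asymp\sqrt u$, and $Q(u)\sim c_K\sqrt{2u/\pi}$ as $u\to0$. Put*

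$$\chi(\lambda)=\inf_{0<u\le1}Q(\lambda u)/Q(u).$$

*The iterates of $\chi$ from any $\lambda\in(0,1)$ increase to $1$.*

*Proof.* Continuity holds because ties have probability zero. Write $1-u=\cos\theta$ and $t=\tan\theta$, with $\theta$ small. We compare the argmax of $z$ with that of $z+t\zeta$, where $\zeta$ is an independent standard Gaussian vector.

The gap between the two largest entries of $z$ has a bounded continuous density. Its value at zero is $K(K-1)\int\phi^2\Phi^{K-2}=c_K$, by integration by parts, where $\phi,\Phi$ are the normal density and distribution function. The runner-up therefore overtakes the leader with probability asymptotic to $tc_K\mathbb E(\zeta_2-\zeta_1)_+=tc_K/\sqrt\pi$. A lower entry can do so only if three entries lie within $2t\max_k|\zeta_k|$ of each other, which has probability $O(t^2)$. Since $t\sim\sqrt{2u}$, the asymptotic follows.

Expanding the indicators of the argmax in Hermite polynomials gives $1-Q(u)=\sum_{j\ge0}b_j(1-u)^j$, with $b_j\ge0$ and $\sum b_j=1$. The asymptotic forces $b_j>0$ for some $j\ge2$. This proves monotonicity and strict concavity.

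For $\lambda\in(0,1)$, the ratio $Q(\lambda u)/Q(u)$ is continuous in $u$, exceeds $\lambda$, and tends to $\sqrt\lambda$ at zero. Thus $\lambda<\chi(\lambda)\le\sqrt\lambda$. As an infimum of concave functions, $\chi$ is concave and hence continuous on $(0,1)$. Its iterates therefore cannot converge to a point below $1$. □

**Lemma A.2 (Resampling).** *Let $G:\mathbb R^d\to\mathbb R^d$ be $C$-Lipschitz and put $\Psi(r)=\mathbb E|G(Z_n)-G(Z_n^r)|^2/d$. Then $\Psi$ is affine in each coordinate, $\Psi(0)=0$, and for $\lambda\in[0,1]$,*

$$0\le\partial_j\Psi\le Ch,\qquad \Psi(\lambda r)\ge\lambda\Psi(r),\qquad \Psi\le2\mathbb E|G(Z_n)|^2/d.$$

*In particular, $0\le\Gamma_n\le1$.*

*Proof.* Let $G(Z_n)=\sum_SG_S$ be the orthogonal Hoeffding decomposition in the variables $\xi_j$, conditionally on $Z_0$. Then

$$\Psi(r)=\frac2d\sum_S\mathbb E|G_S|^2\Big(1-\prod_{j\in S}(1-r_j)\Big).$$

The product $\prod_j(1-\lambda r_j)$ is convex in $\lambda\in[0,1]$, which gives the second inequality. The derivative $\partial_j\Psi$ is nonnegative and at most the value of $\Psi$ when only $\xi_j$ is resampled. By (8), that value is at most $Ch$. The other claims follow directly from the formula. □

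**Lemma A.3 (Recent noises spread the gradient).** *There are $\beta_0,c>0$ with the following property. Consider the base chain or (2), and a set $A$ of $N\ge1$ steps in $[n-\beta_0T,n)$. Let the noises $e_j$, $j\in A$, be independent standard Gaussians. Fix the initial state and all other noises. For every unit vector $v$ and every point $y'$,*

$$\Pr\Big(\|H_n(x_n)\|_F\ge\tfrac{\sqrt d}{2L},\ \ |\Pi_vg_n(x_n)|\le c\sqrt{Nhd}\Big)\le e^{-cd}\qquad(n<T),\tag{10}$$

$$\Pr\big(|x_n-y'|\le c\sqrt{Nhd}\big)\le e^{-cd}\qquad(n\le T).\tag{11}$$

*Proof.* Write $y(e)=\mu_n(x_n)$ as a function of $e=(e_j)_{j\in A}$. By (8), it is $C\sqrt{Nh}$-Lipschitz. By (8) and Doob's inequality, $\mathbb E|y(e)-y(0)|\le C\sqrt{\beta_0d}$. Put $H^\circ=\nabla^2F_n(y(0))$. Assumption 1 and concentration give

$$\|H_n(x_n)-H^\circ\|_F\le C\sqrt{\beta_0d},$$

both in expectation and outside an event of probability $e^{-d}$. For small $\beta_0$, this proves (10) when $\|H^\circ\|_F<\sqrt d/(4L)$.

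Suppose instead that $\|H^\circ\|_F\ge\sqrt d/(4L)$, and set $G(e)=g_n(x_n)$. Almost everywhere, $\partial y/\partial e_j=\sigma_j(I+E_j)$ with $\|E_j\|_{\rm op}\le C\beta_0$. For small $\beta_0$, therefore,

$$\big\|\Pi_v\mathbb E[\partial G/\partial e_j]\big\|_F\ge\sigma_j\big(\|H^\circ\|_F-L-C\sqrt{\beta_0d}\big)\ge\frac{\sigma_j\sqrt d}{8L}.$$

Bessel's inequality and Gaussian integration by parts yield

$$\mathbb E|\Pi_vG|^2\ge\sum_{j\in A}\big\|\mathbb E[\Pi_vG\,e_j^\top]\big\|_F^2\ge cNhd.$$

Since $|\Pi_vG|$ is $C\sqrt{Nh}$-Lipschitz, its variance is at most $CNh$ and its mean is at least $c\sqrt{Nhd}$. Concentration gives (10). For (11), use $G=x_n-y'$ without the projection. Its Jacobians also have the form $\sigma_j(I+E_j)$. □

Fix $\beta\in(0,\beta_0]$ so small that $2\beta L\log K\le c/2$, with $c$ from Lemma A.3. Put $\ell=\lfloor\beta T\rfloor$. For any sequence $r$, define its recent mass by

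$$\bar r_n=h\sum_{(n-\ell)_+\le j<n}r_j.$$

**Lemma A.4 (Growth from one event).** *Let $J_n\in[0,1]$ be $\mathcal F_{n+1}$-measurable, with conditional means $p_n$. Suppose that $J_n=0$ for $n<\tau$, and that $J_\tau=1$ if $\tau<T$. Fix $\kappa\in[1/2,1)$, $c_0>0$ and $\delta\in[0,\beta/4]$. Suppose that, w.h.p., $p_n\ge c_0\bar J_n^{\,\kappa}$ for all $\tau+\delta T<n<T$. Then, with $c$ independent of $\delta$,*

$$\bar J_n\ge c\big((n-\tau)h-\delta\big)_+^{1/(1-\kappa)}-o_P(1)\qquad(n\le T).$$

*Proof.* Let $N_n=\sum_{j<n}J_j$. Concavity gives

$$N_n^{1-\kappa}\ge(1-\kappa)\sum_{j<n}J_j(N_j+1)^{-\kappa}.$$

The martingale $\sum_{j<n}(J_j-p_j)(N_j+1)^{-\kappa}$ has second moment at most $\mathbb E\sum_jJ_j/(N_j+1)\le2\log(T+1)$. Its maximum is therefore $O_P(\sqrt{\log T})$.

For $\tau+\delta T<j\le\tau+\ell$, we have $\bar J_j=hN_j$ and $N_j\ge1$. Hence, w.h.p., $p_j(N_j+1)^{-\kappa}\ge c_0(h/2)^\kappa$ for these $j$. Summing and multiplying by $h^{1-\kappa}$ proves the claim for $n\le\tau+\ell$.

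In particular, w.h.p., $\bar J_n\ge c_1>0$ for $\tau+\ell/2\le n\le\tau+\ell$. Decrease $c_1$ so that $c_0c_1^\kappa\beta/3\ge c_1$. Doob's inequality gives $\max_n|\bar J_n-\bar p_n|=o_P(1)$. Now let $n>\tau+\ell$, and suppose that $\bar J_j\ge c_1$ for $\tau+\ell/2\le j<n$. At least $\ell/2-1$ terms of $\bar p_n$ then have $p_j\ge c_0c_1^\kappa$, so $\bar J_n\ge c_1$. Induction on a single event of high probability finishes the proof. □

### A.3 Proof of Theorem 4.1

If (5) refers to $\tilde F_n$, use that score throughout this proof. It satisfies Assumption 1. Its gradient and Hessian differ from those of $F_n$ by at most $L\sigma_n\sqrt d$, in Euclidean and Frobenius norm respectively. In either case, w.h.p., $a_n(X_n)\le2L\sqrt d$ and $\|H_n(X_n)\|_F\ge\sqrt d/(2L)$ for all $n$.

**Step 1: remove the adaptivity of the indices.** Fix $n$ and condition on $\mathcal F_{(n-\ell)_+}$. Prescribe two deterministic index strings for the steps from $(n-\ell)_+$ to $n-1$. Let $x_n,y_n$ be the states reached by following these strings from the current states of $X$ and $Y$.

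Let $A$ be the set on which the strings differ, and suppose it is nonempty. Condition also on all candidates in these steps except those used by the first string on $A$. Then $y_n$ is fixed, and the remaining noises are independent standard Gaussians. Apply Lemma A.3 with $y'=y_n$ and with $v$ the direction of $m_n'(y_n)$, the second rule's mean displacement.

A union bound over $n$ and all pairs of strings has total probability at most $2(T+1)K^{2\ell}e^{-cd}\to0$. The realized strings are among those covered. Thus, w.h.p.,

$$|\Pi_{v_n}w_n(X_n)|\ge c\bar J_n^{1/2}\quad(n<T),\qquad |X_T-Y_T|^2\ge cd\,\bar J_T,\tag{12}$$

where $v_n$ is the direction of $m_n'(Y_n)$.

**Step 2: convert separation into disagreement.** By (9), (5) and (12),

$$Cp_n^{3/4}\ge|m_n(X_n)-m_n'(Y_n)|\ge|\Pi_{v_n}m_n(X_n)|\ge c\bar J_n^{1/2}-o(\sqrt h).$$

Either $\bar J_n=0$ or $\bar J_n\ge h$, so $p_n\ge c\bar J_n^{2/3}$. Lemma A.4 with $\delta=0$ gives

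$$\bar J_n\ge c\big((n-\tau)_+h\big)^3-o_P(1).\tag{13}$$

Take $n=T$ and use (12). □

### A.4 Proof of Proposition 4.2

Fix a step and a state with $a\ge\sqrt d/(2L)$, and drop their indices. Exact scoring maximizes $f(\epsilon)=F(\mu+\sigma\epsilon)/(\sigma a)$. Assumption 1 gives

$$\|\nabla f-w\|_4\le C\sigma,\qquad \|\nabla^2f\|_{\rm op}\le C\sigma/\sqrt d\le C\sigma^2.$$

**Step 1: separate the score.** Let $u$ be either $w$ or $\tilde w=\mathbb E\nabla f/|\mathbb E\nabla f|$. The latter is the gradient direction of $\tilde F$, and $|u-w|\le C\sigma$ in both cases. Write $\epsilon=zu+y$ with $y\perp u$, and decompose

$$f-\mathbb Ef=\alpha z+U(y)+V,\qquad \alpha=\mathbb E\partial_uf=1+O(\sigma),\qquad U(y)=\mathbb E_zf-\mathbb Ef.$$

Poincaré's inequality gives $\|U\|_4\le C\|\Pi_u\nabla f\|_4\le C\sigma$. We also have $\mathbb E_zV=0$ and $\partial_zV=\partial_uf-\alpha$. Two further applications give $\|V\|_4\le C\|\partial_uf-\alpha\|_4\le C\sigma^2$.

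Let $k^*$ maximize $\alpha z_k+U(y_k)$. Differences of these scores have bounded densities. Splitting on the event $\max_k|V_k|\le\sigma^{3/2}$, we obtain

$$\Pr(k^{\rm ex}\ne k^*)\le C\sigma^{3/2}+K\|V\|_4^4/\sigma^6\le C\sigma^{3/2}.\tag{14}$$

Independence of the $z_k$ and $y_k$ also gives

$$\Pr(k^*\ne\arg\max_kz_k)\le\sum_{i\ne j}\Pr\big(\alpha|z_i-z_j|\le|U(y_i)-U(y_j)|\big)\le C\sigma.\tag{15}$$

With $u=w$, these bounds prove the upper estimate and near linearity.

**Step 2: the lower estimate.** Take $u=w$ at a regular state. Projection onto Hermite polynomials of degree two gives

$$\operatorname{Var}U\ge\tfrac12\|\Pi_w\mathbb E[\nabla^2f]\Pi_w\|_F^2\ge\frac{\sigma^2}{2a^2}\big(\|H\|_F-L\sigma\sqrt d-2L\big)^2\ge c\sigma^2.$$

The fourth-moment bound, the Paley–Zygmund inequality and symmetry imply $\Pr(U(y_2)-U(y_1)\ge c_1\sigma)\ge c$. Independently of the $y_k$, the two largest $z_k$ are within $c_1\sigma/2$ with probability at least $c\sigma$. So $k^*$ differs from LNR's index with probability at least $c\sigma$. By (14), so does $k^{\rm ex}$.

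**Step 3: steering.** Take $u=\tilde w$. Then $\mathbb E[yU(y)]=\Pi_u\mathbb E\nabla f=0$. By symmetry,

$$\mathbb Ey_{k^*}=K\,\mathbb E[y\,\psi(U(y))],\qquad \psi(t)=\Pr\Big(\alpha z_1+t>\max_{k\ge2}\{\alpha z_k+U(y_k)\}\Big).$$

Averaging over $z_1$ shows that $|\psi''|\le C$. The constant and linear Taylor terms of $\psi$ contribute zero. Testing the remainder against unit vectors gives $|\mathbb Ey_{k^*}|\le C\|U\|_4^2\le C\sigma^2$.

By (9) and (15), $\mathbb Ez_{k^*}=c_K+o(1)$. By (9) and (14), exact scoring therefore has mean displacement $(c_K+o(1))\tilde w+O(\sigma^{9/8})$. This is (5). □

### A.5 Proof of Theorem 4.3

We first replace the two runs by mean-shift runs, and then show that the disagreement probabilities approximately solve (4). The zero sequence is also an approximate solution. Theorem 4.1 excludes it, and concavity identifies the limit.

**Lemma A.5 (Gaussian replacement).** *On an enlarged space, there are $\mathcal F_{n+1}$-measurable indicators $I_n$ and standard Gaussian vectors $(\xi_n,\xi_n')\in\mathbb R^{2d}$, with $(\xi_n,\xi_n')$ independent of $(\mathcal F_n,I_n)$, such that the following holds. Let $Z$ use the noises $\xi_n$, and let $Z^I$ use $\xi_n'$ instead whenever $I_n=1$. Then*

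$$\max_n\big(|X_n-Z_n|+|Y_n-Z_n^I|\big)=o_P(\sqrt d),\qquad h\sum_n|I_n-J_n|=o_P(1),$$

$$p_n=Q\big(1-\langle w_n(X_n),w_n(Y_n)\rangle\big)+o_P(1).$$

*Proof.* Let $i_n,i_n'$ be the LNR indices at $X_n,Y_n$, and set $I_n=\mathbf 1\{i_n\ne i_n'\}$. The conditional mean of $I_n$ is the displayed value of $Q$.

Let $P$ project onto the span of $w_n(X_n)$ and $w_n(Y_n)$. With fresh standard Gaussian vectors $\zeta^{(k)}$, put

$$\hat\epsilon^{(k)}=\epsilon_n^{(k)}-P\epsilon_n^{(k)}+P\zeta^{(k)}.$$

Given $\mathcal F_n$ and the vectors $P\epsilon_n^{(k)}$, these are independent standard Gaussians, while $i_n,i_n'$ are fixed. Set $\xi_n=\hat\epsilon^{(i_n)}$. Set $\xi_n'=\hat\epsilon^{(i_n')}$ if $I_n=1$, and otherwise use the index that follows $i_n$ cyclically. This gives the stated independence. It also shows that $Z^I$ has the law of $Z$.

Let $\eta\to0$ bound the disagreement probabilities in the definition of near linearity. While $a_n(X_n)\ge\sqrt d/(2L)$, the run $X$ follows (2) with the additional noise

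$$\big[\epsilon_n^{(k_n)}-\epsilon_n^{(i_n)}\big]+\big[P(\epsilon_n^{(i_n)}-\zeta^{(i_n)})-c_Kw_n(X_n)\big].$$

The second bracket is conditionally centered, with second moment at most $C$. The first has conditional mean of norm at most $C\eta^{3/4}$ by (9), and second moment at most $Cd\sqrt\eta$ by Cauchy–Schwarz.

Stop when the lower bound on $a_n$ first fails. Up to and including that time, Doob's inequality and (8) give

$$\max_n|X_n-Z_n|=O_P\big(\sqrt T\eta^{3/4}+\sqrt d\,\eta^{1/4}+1\big)=o_P(\sqrt d).$$

The same argument applies to $Y$ and $Z^I$, with their own stopping time.

By Assumption 2, $X$ is not stopped, w.h.p. Hence $\min_na_n(Z_n)\ge3\sqrt d/(4L)$ w.h.p., and the same holds for $Z^I$. If $Y$ were stopped, it would then be at distance at least $c\sqrt d$ from $Z^I$. So $Y$ is not stopped either, w.h.p. Before stopping, $\Pr(I_n\ne J_n\mid\mathcal F_n)\le2\eta$, which gives the remaining claims. □

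By this lemma, Assumption 2 and concentration, $\mathbb E|g_n(Z_n)|^2\asymp d$ uniformly in $n$. Also $\|H_n(Z_n)\|_F\ge\sqrt d/(2L)$ w.h.p. Thus the monotonicity, derivative and scaling bounds of Lemma A.2 apply to $\Gamma_n$ as well as to $D$. We claim that

$$c\,\bar r_n\le\Gamma_n(r)\le Ch\sum_{j<n}r_j,\qquad c\,\bar r_T\le D(r)\le Ch\sum_{j<T}r_j.\tag{16}$$

The upper bounds follow from Lemma A.2. For the lower bounds, it suffices to take $r\in\{0,1\}^T$, since both sides are affine in each coordinate. Condition on everything except those $\xi_j$ with $r_j=1$ and $n-\ell\le j<n$. This fixes $Z_n^r$. Apply (10) with $v$ the direction of $g_n(Z_n^r)$. It gives $|g_n(Z_n)-g_n(Z_n^r)|^2\ge cd\,\bar r_n$ with probability at least $1/2$. The bound for $D$ follows in the same way from (11).

**Lemma A.6 (Closure).** *With the deterministic functions (3) evaluated at the random sequence $J$,*

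$$p_n=Q(\Gamma_n(J))+o_P(1),\qquad |X_T-Y_T|^2/d=D(J)+o_P(1).\tag{17}$$

*Proof.* The sequence $I$ depends on earlier noises, so we prove concentration simultaneously for all resampling patterns.

Put $t_n=\sum_{j<n}\sigma_j^2\le L$. Interpolate the increments $\sigma_n\xi_n$ and $\sigma_n\xi_n'$ by independent Brownian bridges on $[t_n,t_{n+1}]$. This gives independent Brownian motions $W,W'$ in a filtration that reveals $(\mathcal F_n,I_n)$ at time $t_n$. The coordinates of

$$\int(1-I)\,dW,\qquad\int I\,dW,\qquad\int I\,dW'$$

have zero cross-variations. Knight's theorem, applied conditionally on $X_0$, represents them by independent $d$-dimensional Brownian motions $B^0,B^1,B^2$ that are independent of $X_0$.

For each pattern $A\in\{0,1\}^T$, let $t_n^A=\sum_{j<n}\sigma_j^2A_j$. Drive two copies of (2) from $X_0$ by the cumulative noises

$$B^0(t_n-t_n^A)+B^1(t_n^A)\qquad\text{and}\qquad B^0(t_n-t_n^A)+B^2(t_n^A).$$

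For deterministic $A$, this pair has the law of $(Z,Z^A)$. For $A=I$, it equals $(Z,Z^I)$. Let $R_n(A)$ be the distance between the values of $g_n$ at the two states for $n<T$. Let $R_T(A)$ be the distance between the two final states.

For fixed $A$, the variable $R_n(A)$ is a $C$-Lipschitz function of a standard Gaussian vector. It therefore differs from $\|R_n(A)\|_2$ by more than $C+t$ with probability at most $2e^{-ct^2}$.

The clocks $n\mapsto t_n^A$ have increments in $[0,Lh]$. For each $\delta>0$, they admit a $\delta$-net in the supremum norm, consisting of clocks, whose size is bounded independently of $T$. Let $\omega(\delta)$ be the modulus of continuity of $(B^0,B^1,B^2)$ on $[0,L]$. If two clocks are within $\delta$, then (8) gives

$$\max_n|R_n(A)-R_n(A')|\le C\omega(\delta).$$

The corresponding $L^2$ norms differ by at most $C\|\omega(\delta)\|_2$. Summing over coordinates shows that $\|\omega(\delta)\|_2/\sqrt d\to0$ as $\delta\to0$, uniformly in $d$. Take a union bound over the net and over $n\le T\le Ld$. Letting $T\to\infty$ and then $\delta\to0$ gives

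$$\max_{n,A}\big|R_n(A)-\|R_n(A)\|_2\big|=o_P(\sqrt d).$$

Evaluate this at $A=I$. Concentration also shows that $|g_n(Z_n)|$ and $|g_n(Z_n^I)|$ both equal $\|g_n(Z_n)\|_2+o_P(\sqrt d)$. By Lemma A.5 and the law of cosines,

$$1-\langle w_n(X_n),w_n(Y_n)\rangle=\Gamma_n(I)+o_P(1),\qquad |X_T-Y_T|^2/d=D(I)+o_P(1).$$

The derivative bound in Lemma A.2 allows us to replace $I$ by $J$. Uniform continuity of $Q$ finishes the proof. □

*Proof of Theorem 4.3.*

**Step 1: linear lower bounds.** Fix a small $\delta>0$. By (13), w.h.p., $\bar J_n\ge c\delta^3$ for all $n>\tau+\delta T$. For these $n$, the error in (17) can be absorbed. Hence (16) and Lemma A.1 give $p_n\ge c\bar J_n^{1/2}$, with $c$ independent of $\delta$.

Apply Lemma A.4 with $\kappa=1/2$, and then let $\delta\to0$. This gives $\bar J_n\ge c((n-\tau)_+h)^2-o_P(1)$. Using (16) and (17) again,

$$p_n\ge c(n-\tau)_+h-o_P(1).\tag{18}$$

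**Step 2: linear upper bounds.** By (16), (17) and Doob's inequality, there is a positive random variable $\delta_T=o_P(1)$ such that

$$p_n\le C\sqrt{S_n},\qquad S_n=\delta_T+h\sum_{\tau<j<n}p_j.$$

Thus $\sqrt{S_{n+1}}-\sqrt{S_n}\le Ch$, and $S_n=\delta_T$ for $n\le\tau+1$. It follows that

$$p_n\le C(n-\tau)_+h+o_P(1).\tag{19}$$

For deterministic $s$, (4) and (16) give $c(\overline{q^s}_n)^{1/2}\le q_n^s\le C(h\sum_{j<n}q_j^s)^{1/2}$ when $n>s$. Apply Lemma A.4 with $J=p=q^s$, and repeat the argument for (19). Uniformly in $s$ and $n\ne s$,

$$c(n-s)_+h-o(1)\le q_n^s\le C(n-s)_+h+o(1).\tag{20}$$

Together with (16), this proves (7).

**Step 3: comparison with a deterministic sequence.** Let $\Psi$ be $D$, one of the $\Gamma_n$, or $r\mapsto h\sum_jr_j$. For deterministic $r$, replace its coordinates by those of $J$ in chronological order. This gives

$$\Psi(J)-\Psi(r)=\sum_j\alpha_j(J_j-r_j),$$

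where $\alpha_j\in[0,Ch]$ is $\mathcal F_j$-measurable. By Azuma's inequality, outside an event of probability $2e^{-c\sqrt T}$,

$$-Ch\sum_j(r_j-p_j)_+-T^{-1/4}\le\Psi(J)-\Psi(r)\le Ch\sum_j(p_j-r_j)_++T^{-1/4}.\tag{21}$$

For fixed $\lambda\in(0,1]$, a union bound makes (21) valid simultaneously for every such $\Psi$ and for all the sequences $\lambda q^s$ and $\min(1,q^s/\lambda)$, $0\le s\le T$. We may therefore use it at the random index $s$ of the theorem. Write $q=q^s$.

**Step 4: closing the gap.** Call $\lambda\in(0,1)$ *admissible* if

$$h\sum_n(\lambda q_n-p_n)_+=o_P(1),\qquad h\sum_n(p_n-q_n/\lambda)_+=o_P(1).$$

Since $s-\tau=o_P(T)$, (18)–(20) show that some $\lambda$ is admissible. We show that $\chi(\lambda)$ is then admissible too. Note that $q_n=Q(\Gamma_n(q))$ for every $n\ne s$.

Take $r=\lambda q$ in (21). Lemma A.2 gives $\Gamma_n(J)\ge\lambda\Gamma_n(q)-o_P(1)$. By (17), for $n\ne s$,

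$$p_n\ge Q(\lambda\Gamma_n(q))-o_P(1)\ge\chi(\lambda)q_n-o_P(1).$$

Next take $r=\min(1,q/\lambda)$. Since $p_j\le1$, (21) gives $\Gamma_n(J)\le\Gamma_n(r)+o_P(1)$. Also $q\ge\lambda r$, so $\Gamma_n(q)\ge\lambda\Gamma_n(r)$. Hence, for $n\ne s$,

$$q_n\ge\chi(\lambda)Q(\Gamma_n(r))\ge\chi(\lambda)p_n-o_P(1).$$

Thus $\chi(\lambda)$ is admissible. By Lemma A.1, finitely many iterations give admissible values arbitrarily close to $1$. Therefore $h\sum_n|p_n-q_n|=o_P(1)$. Finally, (21) with $r=q$, together with (17), proves (6). □

### A.6 Proof of Proposition 4.5

**(a)** Assumption 1 holds for a sufficiently large $L$, and $\|H_n\|_F=\sqrt d$. For each deterministic index string, the state at every time is $\mathcal N(0,I_d)$. Such a vector has norm below $r\sqrt d$ with probability at most $(r\sqrt e)^d$, and above $(1+R)\sqrt d$ with probability at most $e^{-R^2d/2}$. There are at most $(T+1)K^T=e^{O(d)}$ states to consider. A union bound with small $r$ and large $R$ proves Assumption 2. Corollary 4.4 now applies.

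**(b)** By (8), the mean-shift chain stays within $C\sqrt T=o(\sqrt d)$ of the base chain with the same noises. Uniformly in $n$ and $r$, therefore,

$$\Gamma_n(r)=\Delta_n(r)+o(1),\qquad D(r)=2\Delta_T(r)+o(1),\qquad \Delta_n(r)=\sum_{j<n}\sigma^2(1-\sigma^2)^{n-1-j}r_j.$$

For $r=q^0$ and $n\ge1$, (4) becomes

$$\Delta_{n+1}-\Delta_n=\sigma^2\big(Q(\Delta_n)-\Delta_n+o(1)\big).$$

The linear interpolations in the time $t=n\sigma^2$ are uniformly Lipschitz. Every subsequential limit solves $\Delta'=Q(\Delta)-\Delta$ with $\Delta(0)=0$. By (20), it is positive for all $t>0$.

The function $1/(Q(u)-u)$ is positive on $(0,\Delta_*)$. It is integrable at zero by Lemma A.1, and it is not integrable at $\Delta_*$. Separation of variables therefore identifies the limit uniquely and gives the stated formula.

**(c)** At state $x$, LNR ranks along $-x/|x|$. Its next state has expected squared norm at most $|\mu_n(x)|^2-2\sigma c_K|\mu_n(x)|+C\sigma^2d$. Exact scoring minimizes the squared norm over the same pool. Hence either run satisfies

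$$\mathbb E\big[|X_{n+1}|^2\mid\mathcal F_n\big]\le|X_n|^2-\sigma c_K|X_n|+C\sigma^2d.\tag{22}$$

Summing gives $\sigma\sum_n\mathbb E|X_n|\le Cd$. For fixed $\delta>0$, some deterministic $n$ among the last $\delta T$ steps therefore has

$$\mathbb E|X_n|\le\frac{Cd}{\delta\sqrt T}=o(\sqrt d).$$

Applying (22) from this step, together with Jensen's inequality, gives $\mathbb E|X_T|\le o(\sqrt d)+C\sqrt{\delta d}$. Since $\delta$ is arbitrary, both outputs have norm $o_P(\sqrt d)$. □
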